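# Single-Exponential Robust PCA for Long Generic Matrices with Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that exactly recovers a generic $d\times n$ matrix of rank $r$ after an adversary changes up to a fraction $p$ of each column and a fraction $q$ of each row. The adversary chooses both the locations and the values of the errors, and no incoherence is assumed. The algorithm works whenever $\max\{p,q\}<1/2$ and $\min\{p,q\}<1/4$ hold with a fixed margin. These thresholds are optimal.

Let $\delta=\max\{p,q,1/r\}$ and $\kappa=(e/\delta)^{\delta r}\le e^r$. We require one side of the matrix to have length at least $Cr$ and the other at least $\kappa^C$, where $C$ depends only on the margin. Up to logarithmic factors, the algorithm uses $\kappa^C+(d+n)r^3e^{C\delta r}$ exact arithmetic operations. For error rates $c/r$, with $c$ any constant, both the running time and the required size are polynomial. For constant error rates, both are single-exponential in $r$.

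## 1 Introduction

Data in computer vision, recommendation and network monitoring often lie in a subspace of low dimension. Principal component analysis finds this subspace when the data are clean, but a few grossly wrong entries can ruin its answer. Robust PCA asks to separate a data matrix into a low-rank part and a sparse part that holds the errors.

Convex programming corrects a constant fraction of randomly located errors if the low-rank part is incoherent [1]. For adversarial locations, the standard polynomial-time guarantees allow a fraction of order $1/(\mu r)$ in each row and column, where $\mu\ge1$ is the coherence [2–4]. For arbitrary inputs, the least number of errors can be approximated within a factor $O(r^2)$ in time $n^{O(r)}$ [5], and within $1+\varepsilon$ in time $n^{2^{\mathrm{poly}(r/\varepsilon)}}$ [6]. For generic matrices, [7] gives conditions for identifiability and leaves efficient recovery open.

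The closest work is the random consensus method R2PCA of Pimentel-Alarcón and Nowak [8], which builds on RANSAC [9]. It needs no incoherence. It assumes instead that the low-rank part and the error values are both generic. For $\alpha\ge1$, it allows

$$
\frac{n-r}{2(r+1)^{\alpha}}\ \text{ errors per row}\quad\text{and}\quad \frac{d-r}{2(r+1)^{\alpha-1}}\ \text{ errors per column},\tag{1}
$$

and takes at most $(d+n-r)2^{(r+1)^{2-\alpha}}$ iterations in expectation.

R2PCA searches for error-free blocks of size $(r+1)\times(r+1)$ and recognizes them by their rank. This creates two obstacles. If errors fall independently at rate $p$, a block is error-free with probability $(1-p)^{(r+1)^2}$. That is exponentially small in $r$ at $p=c/r$, and in $r^2$ at constant $p$. Also, an adversary who chooses the error values can make corrupted blocks have rank $r$.

This paper overcomes both obstacles for matrices with one sufficiently long side. Our algorithm learns the coefficients of a set of columns in $O(\log r)$ rounds. Each round encloses the clean data in a slightly too large subspace, and then factors out sparse vectors of that subspace. This removes the errors from almost all surviving columns, whatever their values. It removes only a small part of the signal, and the next round recovers most of that part. To our knowledge, no earlier guarantee for arbitrarily coherent generic matrices with arbitrary errors gives polynomial time at every rate $c/r$, or time $2^{O(r)}\mathrm{poly}(d,n)$ up to the identifiability threshold.

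Several ingredients come from earlier work. Bhaskara et al. [10] used polynomial lifts to pass the inlier threshold of Hardt and Moitra [11] in robust subspace recovery, with randomly perturbed outliers. Gradients of vanishing polynomials are the basis of generalized PCA [12], and Tsakiris and Vidal [13] use them at a reference point to build descending chains of subspaces. Lemma 1 adapts these ideas to arbitrary outliers. Lemma 2 is a parameter count in the spirit of Valiant's proof that generic matrices are rigid [14]. Our decoding steps use RANSAC and the device of guessing a correct small sample, familiar from dense optimization problems [15]. The main new ingredient is the recursion that alternates enclosing with factoring out.

**Organization of the paper.** Section 2 states the model and the results. Section 3 describes the algorithm, and Section 4 discusses the assumptions. Appendix A proves the main theorem.

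## 2 Model and Main Results

We observe $M=L+S\in\mathbb R^{d\times n}$, where $L$ has known rank $r\ge1$. Fix $\varepsilon\in(0,1/8]$. For error rates $p,q\ge0$, put

$$
\delta=\max\{p,q,1/r\},\qquad \kappa=(e/\delta)^{\delta r}.
$$

Our assumptions are the following, where $C$ is the constant in Theorem 1.

- **B1.** $L=U\Theta$, where the entries of $U\in\mathbb R^{d\times r}$ and $\Theta\in\mathbb R^{r\times n}$ are jointly algebraically independent over $\mathbb Q$.
- **B2.** $S$ has at most $pd$ nonzero entries per column and at most $qn$ per row. It is otherwise arbitrary and may depend on $L$.
- **B3.** $\max\{p,q\}\le\frac12-\varepsilon$ and $\min\{p,q\}\le\frac14-\varepsilon$.
- **B4.** $\min\{d,n\}\ge Cr$ and $\max\{d,n\}\ge\kappa^C$.

Assumption B1 holds with probability 1 whenever $(U,\Theta)$ has a density. The input is fixed before the algorithm makes its random choices. Each exact arithmetic operation, comparison and uniform draw of an index counts as one operation.

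**Theorem 1.** *For every $\varepsilon\in(0,1/8]$ there is a constant $C$ with the following property. Let B1–B4 hold, let $\xi\in(0,1)$, and put $\Lambda=\ln(10(d+n)/\xi)$. Given $M,r,p,q,\varepsilon,\xi$, the algorithm of Section 3 returns $\hat U\in\mathbb R^{d\times r}$ and $\hat\Theta\in\mathbb R^{r\times n}$ such that $\hat U\hat\Theta=L$ with probability at least $1-\xi$. The number of operations is at most*

$$
\big(\kappa^C+(d+n)\,r^3e^{C\delta r}\big)\Lambda^C .
$$

The output determines the column space of $L$ and the errors $S=M-\hat U\hat\Theta$. The table shows three cases. Each assumes B1–B3 and $\min\{d,n\}\ge Cr$, and powers of $\Lambda$ are omitted.

| Error rates | Sufficient length of the longer side | Operations |
|---|---|---|
| $p=q=c/r$, any fixed $c\ge1$ | $r^{O(c)}$ | $r^{O(c)}+O_c((d+n)r^3)$ |
| $p=q=r^{1-\alpha}$, $1<\alpha<2$ | $2^{O(r^{2-\alpha}\log r)}$ | $2^{O(r^{2-\alpha}\log r)}+(d+n)r^32^{O(r^{2-\alpha})}$ |
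| any $p,q$ satisfying B3 | $2^{O(r)}$ | $(d+n)2^{O(r)}$ |

The second line is the direct comparison with [8]. The exponent in the cost per row and column has the same order as there. The permitted number of errors per row is larger than in (1) by a factor of order $r$, and the error values are unrestricted. The price is B4 and the additive term $\kappa^C$.

The thresholds in B3 cannot be improved, whatever the running time.

**Proposition 1.** *Let $d,n\ge r$ be multiples of 4. Suppose that (i) $p\ge1/2$ and $qn\ge1$, or (ii) $q\ge1/2$ and $pd\ge1$, or (iii) $p,q\ge1/4$. For every $L$ satisfying B1 there are a matrix $L'\ne L$ satisfying B1 and a matrix $M$ such that both $M-L$ and $M-L'$ satisfy B2.*

The short proof is in Section 4.

## 3 Algorithm

Write $u_i^{\mathsf T}$ for the rows of $U$ and $\theta_j$ for the columns of $\Theta$.

Part 1 of the algorithm maintains a set $G$ of columns and a *label* $y_j$ for each $j\in G$. In a successful run, almost all labels equal $\Phi\theta_j$ for one unknown linear map $\Phi$. A counter $a$ bounds $\dim\ker\Phi$. Each round reads $O(a)$ randomly chosen rows and shrinks $a$ by a constant factor. When $a=0$, almost all labels are the coefficient vectors in a common basis. Part 2 then extends the labels to all rows and columns.

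**Parameters.** Put $\eta=\varepsilon/10$ and $p_0=\frac12-\varepsilon$, and let $H$ be the binary entropy. Choose $\sigma\in(0,1/4]$ such that

$$
\zeta:=2^{H(\sigma)+1/(1-\sigma)}p_0^{1-\sigma}<1 .
$$

This is possible because the expression tends to $2p_0<1$ as $\sigma\to0$. Put $\tau=\sigma^2/3$. Choose an integer $K\ge3/\tau$ such that $\zeta^{Ka}\le\eta p_0/(16a^3)$ for all integers $a\ge1$. These constants depend only on $\varepsilon$. Set

$$
\ell=\big\lceil 2r(e^{6\delta K/\tau}-1)\big\rceil,\qquad D=\binom{r+\ell}{\ell},\qquad s=\big\lceil 8K\delta r+\ln(16r^4/\eta)\big\rceil .
$$

A round with counter $a$ uses

$$
k=Ka,\qquad \rho=\lfloor\tau a\rfloor,\qquad \beta=e^{-5\delta k},\qquad N=\lceil D/\beta\rceil .
$$

It also uses a family $\mathcal A$ of subsets of $\{1,\dots,k\}$. If $k\le4s$, take all subsets of size at least $\sigma k$. Otherwise, split $\{1,\dots,k\}$ into $2s$ blocks of size at least $k/(4s)$, and take all unions of $s$ blocks. In both cases $|\mathcal A|\le16^s$ and every member has size at least $\sigma k$. Moreover, every vector with at most $\min\{s,(1-\sigma)k\}$ nonzero entries vanishes on some member.

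**Decoding.** To *decode row $i$ against* a set $J$ of labelled columns, make $\lceil\Lambda e^{40\delta r}\rceil$ independent trials. Each trial draws $r$ distinct columns of $J$ and solves $u^{\mathsf T}y_j=M_{ij}$ on them, if the solution is unique. Label the row with the first solution that satisfies this equation for at least half of $J$. If there is none, leave the row unlabelled.

Columns are decoded against labelled rows in the same way. A *sweep* decodes all rows, or all columns, and replaces their earlier labels.

---

**Algorithm 1: One run**

**Input:** $M,r,p,q,\varepsilon,\Lambda$.

**PART 1: Label some columns.** Start with $G=\{1,\dots,n\}$, empty labels and $a=r$. While $a\ge1$, perform the following round.

1. Draw a list $\omega$ of $k$ independent uniform rows. For $j\in G$, put $z_j=(y_j,M_{\omega,j})$.
2. Draw $N+1$ independent uniform indices in $G$. Let $X$ consist of the points $z_j$ for the first $N$ indices, and let $x$ be the point for the last.
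3. While $\dim\operatorname{span}X>r+\rho$:
   - Choose $r+\rho+1$ coordinates that are linearly independent on $\operatorname{span}X$.
   - By Gaussian elimination, find a nonzero polynomial $f$ in these coordinates, of degree at most $\ell$, that vanishes on $X$.
   - Take a partial derivative $g$ of $f$ of least order (possibly zero) with $\nabla g(x)\ne0$.
   - Delete from $X$ every $z$ with $\nabla g(x)^{\mathsf T}z\ne0$.
4. Put $W=\operatorname{span}X$. Let $E\subseteq\mathbb R^k$ be the sum, over $A\in\mathcal A$, of the spaces $\{v:(0,v)\in W,\ v_A=0\}$.
5. Choose a linear map $\Pi$ into $\mathbb R^{\dim W-\dim E}$ with $W\cap\ker\Pi=\{0\}\times E$. Keep in $G$ only the columns with $z_j\in W$, and give them the labels $y_j=\Pi z_j$. Replace $a$ by $\lfloor\sigma a\rfloor$.

**PART 2: Label all rows and columns.**

6. If $\delta\le1/20$, sweep the rows against $G$. Otherwise, sweep the rows, then the columns, then the rows. Each of these three sweeps is against a uniform subset of size $m=\lceil r/\eta^3\rceil$ of the columns or rows labelled just before.
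7. Sweep the columns against all labelled rows, and then the rows against all labelled columns.

**Output:** The matrices $\hat U,\hat\Theta$ of labels. *Accept* if $M-\hat U\hat\Theta$ satisfies B2. *Reject* if it does not, if a label is missing, or if some step could not be carried out.

---

The full algorithm repeats Algorithm 1 on one random submatrix until a run is accepted, up to a fixed limit. It then makes two sweeps over the whole matrix. Appendix A.4 gives the sizes.

## 4 More about the Assumptions

**Genericity.** In [8], the subspace and the coefficients are drawn from absolutely continuous distributions. Replace a factorization $(U,\Theta)$ by $(UQ,Q^{-1}\Theta)$, with $Q$ an independent Gaussian matrix. The new pair has a density, so B1 holds almost surely in that model. In particular, B1 allows coherence arbitrarily close to the maximum.

**Error values.** Within the range (1), generic error values can be dispensed with by a simple check. Any $r+1$ rows have at most $(n-r)/2$ corrupted columns. The true hyperplane on these rows is therefore the only one that contains at least $(n+r)/2$ columns. This argument fails once the row rate is well above $1/r$, because the clean columns can then be a small minority. Theorem 1 covers that regime.

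**Error rates.** The obstructions to larger rates come from changes of sign.

*Proof of Proposition 1.* Changing signs in $U$ and $\Theta$ preserves B1, and B1 implies that $L$ has no zero entry.

In case (i), let $L'$ be $L$ with its first column negated. Let $M$ agree with $L'$ on half of that column, and with $L$ elsewhere. Case (ii) is the transpose.

In case (iii), obtain $L'$ by negating half of the rows of $U$ and half of the columns of $\Theta$. Then $L'$ differs from $L$ exactly on two blocks of size $d/2\times n/2$ that share no row or column. On each block, let $M$ alternate between $L$ and $L'$ in a checkerboard pattern, and let $M=L$ elsewhere. Both differences have $d/4$ nonzero entries per column and $n/4$ per row. ∎

**Size and arithmetic.** Assumption B4 has no counterpart in [8], so Theorem 1 does not replace that result for small matrices. We do not know whether the bound $\kappa^C$ on the longer side is necessary for our running time. The constant $C$ is large and has not been optimized. As in Theorem 1 of [8], the uncorrupted entries and the arithmetic are exact. We make no claim about stability under dense noise.

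## 5 Conclusions

For generic matrices satisfying B4, arbitrary errors can be corrected up to any fixed margin from the identifiability threshold, in time single-exponential in the rank and nearly linear in $d+n$. At error rates $O(1/r)$, the time and the required size are polynomial. The main questions left open are whether $\kappa^C$ in B4 can be replaced by a polynomial in $r$ at constant error rates, and whether the method can be made stable.

## A Proof of Theorem 1

All implied constants depend only on $\varepsilon$. The function $x\ln(er/x)$ increases on $[1,r]$, and $\delta r\in[1,r]$. Hence $er\le\kappa\le e^r$, and clearly $\kappa\ge e^{\delta r}$. Also $\delta r\le\ell=O(\delta r)$, so

$$
\binom{2r+\ell}{\ell}\le\big(e(1+2r/\ell)\big)^\ell\le(3e/\delta)^\ell=\kappa^{O(1)}.\tag{2}
$$

Thus $D$, $N$, $1/\beta$ and $|\mathcal A|$ are all at most $\kappa^{O(1)}$. We often use $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

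Sections A.1–A.3 prove the following statement about a single run.

**Proposition 2.** *There is a constant $C_0=C_0(\varepsilon)\ge1/\eta$ with the following property. Assume B1–B3, $d\ge C_0r$, $n\ge\kappa^{C_0}$ and $\Lambda\ge\ln(10(d+n))$. Then Algorithm 1 uses at most $dn\Lambda\kappa^{O(1)}$ operations and accepts with probability at least $\kappa^{-O(1)}$. Whenever it accepts, $\hat U\hat\Theta=L$.*

In those sections we assume these hypotheses, with $C_0$ sufficiently large.

### A.1 Analysis of Part 1

Consider labels $y_j\in\mathbb R^h$, for $j\in G$, together with a linear map $\Phi:\mathbb R^r\to\mathbb R^h$. The map is used only in the analysis. Call $j$ *good* if $y_j=\Phi\theta_j$, and *bad* otherwise. The labelling has *type $(a,\phi)$* if

$$
h\le2r,\qquad \dim\ker\Phi\le a,\qquad \#\text{bad}\le\phi\cdot\#\text{good}.
$$

The initial labelling has $h=0$ and type $(r,0)$.

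Fix the state at the start of a round, of type $(a,\phi)$ with $1\le a\le r$. Once $\omega$ is drawn, define $\Psi\theta=(\Phi\theta,U_\omega\theta)$. Every good column satisfies

$$
z_j=\Psi\theta_j+(0,S_{\omega,j}).\tag{3}
$$

Call $j$ an *inlier* if $z_j=\Psi\theta_j$. Let $N_0\le\kappa^{O(1)}$ be the maximum over $1\le a\le r$ of $4N^2+2(K+2)r(N+r)/\beta$.

**Lemma 1.** *Step 3 can always be carried out. It takes $\kappa^{O(1)}$ operations and gives $\dim W\le r+\rho$. If $|G|\ge N_0$ and at least $\beta|G|$ columns are inliers, then $W\supseteq\operatorname{im}\Psi$ with probability at least $\beta/8$ over step 2.*

*Proof.* Since $D>r\ge1/\delta$, we have $N\le(D/\beta)(1+1/D)\le De^{6\delta k}$. Since $\tau a<\rho+1\le r$,

$$
\binom{r+\rho+1+\ell}{\ell}=D\prod_{i=1}^{\rho+1}\Big(1+\frac{\ell}{r+i}\Big)>D\Big(1+\frac{\ell}{2r}\Big)^{\tau a}\ge De^{6\delta k}\ge N .
$$

There are more monomials than points, so $f$ exists. It is nonconstant, so $g$ exists and can be found from the Taylor expansion of $f$ at $x$. The nonzero vector $\nabla g(x)$ is supported on coordinates that are independent on $\operatorname{span}X$. Each pass therefore lowers $\dim\operatorname{span}X$. There are at most $h+k=O(r)$ passes, and (2) bounds their cost.

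A binomial variable is at least the integer part of its mean with probability at least $1/2$ [16]. The first $N$ indices contain a repetition with probability at most $N^2/|G|\le1/4$. So with probability at least $1/4$ they include $D$ distinct inliers. Fix such a draw.

Let $F$ be the field generated over $\mathbb Q$ by the entries of $\Psi$ and of the $N$ sampled points. It has $t=(h+k)(N+r)$ generators. For all but at most $t$ columns $j$, the entries of $\theta_j$ are algebraically independent over $F$. Indeed, adjoining $t+1$ exceptional columns to $F$ would give transcendence degree over $\mathbb Q$ at most

$$
t+(t+1)(r-1)<(t+1)r,
$$

contrary to B1. Hence, with probability at least $\beta-t/|G|\ge\beta/2$, we have $x=\Psi\theta$ for some $\theta$ whose entries are algebraically independent over $F$. Assume this too.

We show by induction that no inlier is deleted. No nonzero real polynomial of degree at most $\ell$ vanishes at $D$ distinct columns of $\Theta$, because the determinant of the $D\times D$ matrix of monomials is a nonzero integer polynomial in their entries. So in each pass $f\circ\Psi$ is identically zero, and in particular $f(x)=0$.

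It follows that $g(x)=0$. This is clear if $g=f$. Otherwise $g(x)$ is a component of the gradient of a derivative of lower order, and that gradient vanishes at $x$.

The coefficients of $f$, and hence those of $g\circ\Psi$, lie in $F$. Since $g\circ\Psi$ vanishes at $\theta$, it is identically zero. The chain rule gives $\nabla g(x)^{\mathsf T}\Psi=0$, so all inliers survive the pass.

Finally, any $r$ distinct inliers span $\operatorname{im}\Psi$. ∎

The next lemma shows that factoring out $E$ loses little of the signal. Its proof must allow $\ker\Phi$ to depend on all of $U$, because $S$ may do so.

**Lemma 2.** *Let $Z=\ker\Phi$. With probability at least $1-16^{-k}$ over $\omega$, the following holds for every subspace $E\subseteq\mathbb R^k$ spanned by vectors that each have at least $\sigma k$ zero entries. If $\dim(E+U_\omega Z)\le\dim Z+\rho$, then*

$$
Z'=\{\theta\in Z:U_\omega\theta\in E\}
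$$

*has dimension at most $\sigma a$.*

*Proof.* Put $c=\dim Z\le a$. We may assume $c\ge1$. Let $B\in\mathbb R^{r\times c}$ be a basis of $Z$, and let $F$ be the field generated by its entries.

We first bound the transcendence degree of $U_\omega B$ from below. Complete $B$ to an invertible matrix with standard basis vectors. This expresses $U$ rationally in terms of $B$, $UB$ and $d(r-c)$ further numbers. By B1,

$$
\operatorname{trdeg}_F F(UB)\ge dr-rc-d(r-c)=(d-r)c .
$$

Let $F_t$ be $F$ with the first $t$ rows of $U_\omega B$ adjoined. Put $\Delta_t=c-\operatorname{trdeg}_{F_{t-1}}F_t\in[0,c]$. Over $F_{t-1}$, the matrix $UB$ still has transcendence degree at least $(d-r-k)c$. The transcendence degrees of its $d$ rows sum to at least this number. Therefore, given the earlier draws, $\Delta_t$ has mean at most $c(r+k)/d$.

By convexity, the conditional mean of $32^{\Delta_t/(\tau c)}$ is at most $1+32^{1/\tau}(r+k)/d$. This is at most 2 when $C_0$ is large. Markov's inequality gives $\mathbb P(\sum_t\Delta_t>\tau kc)\le 2^k/32^k$. Outside this event,

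$$
\operatorname{trdeg}_F F(U_\omega B)\ge kc-\tau ka.\tag{4}
$$

Now let $E$ be as in the statement, and put $w=\dim E$ and $c'=\dim Z'$. Since $\dim(E+U_\omega Z)=w+c-c'$, we have $w\le c'+\rho\le2a$. Choose an invertible $P$ such that the first $c'$ columns of $BP$ span $Z'$. Choose a basis of $E$ from its sparse spanning vectors. Then $U_\omega B$ is a rational function of:

- the $c^2$ entries of $P$;
- the $k(c-c')$ entries of the last $c-c'$ columns of $U_\omega BP$;
- the at most $w(1-\sigma)k$ nonzero entries of the basis of $E$;
- the $wc'$ coefficients of the first $c'$ columns of $U_\omega BP$ in that basis.

In total these are at most $kc-\sigma kc'+\rho k+3a^2$ numbers. Comparing with (4) gives

$$
\sigma c'\le\tau a+\rho+3a/K\le3\tau a=\sigma^2a. \qquad ∎
$$

Call column $j$ *captured* if $S_{\omega,j}$ vanishes on some member of $\mathcal A$.

**Lemma 3.** *Each column fails to be captured with probability at most*

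$$
\chi(a):=\frac{\eta\delta}{8a^3}(1-p)^{k/(1-\sigma)} .
$$

*Proof.* The number of nonzero entries of $S_{\omega,j}$ is binomial, with $k$ trials and success probability at most $p\le\min\{\delta,p_0\}$. It reaches $(1-\sigma)k$ with probability at most

$$
\binom{k}{\lfloor\sigma k\rfloor}p^{\lceil(1-\sigma)k\rceil}\le2^{H(\sigma)k}\,\delta\,p_0^{(1-\sigma)k-1}=\frac{\delta\zeta^k}{p_0}\,2^{-k/(1-\sigma)}\le\frac{\chi(a)}2 .
$$

The last step uses the choice of $K$ and $1-p\ge1/2$. Since $s\ge e^2pk$, it reaches $s$ with probability at most

$$
(epk/s)^s\le e^{-s}\le\frac{\eta\,e^{-8K\delta r}}{16r^4}\le\frac{\chi(a)}2 ,
$$

where we used $\delta\ge1/r$ and $a\le r$. If neither event occurs, the column is captured. ∎

**Lemma 4.** *Suppose that $\phi\le\delta$ and that there are $\Gamma\ge N_0$ good columns. Put $b=(1-p)^k$ and $\phi'=4(\phi+\chi(a))/b$. With probability at least $b\beta/64$, the round produces a labelling of type $(\lfloor\sigma a\rfloor,\phi')$ with at least $b^2\Gamma$ good columns.*

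*Proof.* Let $\gamma$ be the fraction of good columns with $S_{\omega,j}=0$. Let $\gamma'$ be $\phi$ plus the fraction of good columns that are not captured. Then $\mathbb E\gamma\ge b$ and $\mathbb E\gamma'\le\phi+\chi(a)$.

Since $\gamma\le1$ and $\mathbb E\gamma\ge b$, we have $\mathbb P(\gamma<b^2)\le1/(1+b)$. Therefore

$$
\mathbb E\big[\gamma\,\mathbf 1\{\gamma\ge b^2\}\big]\ge b-\frac{b^2}{1+b}\ge\frac b2,
\qquad
\mathbb E\big[\gamma\,\mathbf 1\{\gamma'>\phi'\gamma\}\big]\le\frac{\mathbb E\gamma'}{\phi'}\le\frac b4 .
$$

So with probability at least $b/4$, both $\gamma\ge b^2$ and $\gamma'\le\phi'\gamma$. Since $16^{-k}\le b/8$, these two inequalities and the conclusion of Lemma 2 hold together with probability at least $b/8$. Fix such an $\omega$.

The fraction of inliers in $G$ is at least $b^2/(1+\phi)\ge e^{-4\delta k-\delta}\ge\beta$. By Lemma 1, $W\supseteq\operatorname{im}\Psi$ with probability at least $\beta/8$. Assume this, and put $\Phi'=\Pi\Psi$. The new labels have length at most $r+\rho\le2r$.

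The projection of $W$ onto its first $h$ coordinates contains $\operatorname{im}\Phi$, which has dimension $r-\dim Z$. Hence $\{v:(0,v)\in W\}$ has dimension at most $\dim Z+\rho$. This space contains $E+U_\omega Z$, so Lemma 2 applies. It shows that

$$
\ker\Phi'=\{\theta:\Psi\theta\in\{0\}\times E\}=Z'
$$

has dimension at most $\lfloor\sigma a\rfloor$.

Let $j$ be a good, captured column that survives step 5. By (3), $(0,S_{\omega,j})\in W$. Thus $S_{\omega,j}\in E$, and the new label is $\Phi'\theta_j$. So there are now at most $\gamma'\Gamma$ bad columns. The $\gamma\Gamma$ good columns with $S_{\omega,j}=0$ all survive and remain good. ∎

We now chain the rounds. Index their parameters by $t$, and define $\phi_0=0$ and $\phi_{t+1}=4(\phi_t+\chi(a_t))/b_t$. From round $i$ on there are at most $1+\log_4a_i$ rounds, and $\sum_{j\ge i}k_j\le k_i/(1-\sigma)$. The $a_i$ are distinct positive integers, so

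$$
\phi_{t+1}=\sum_{i\le t}\chi(a_i)\prod_{j=i}^t\frac4{b_j}\le\sum_{i\le t}\frac{\eta\delta}{2a_i^2}\le\eta\delta .
$$

Also $\sum_tk_t\le2Kr$. As long as the rounds succeed, at least $ne^{-8K\delta r}\ge N_0$ good columns remain. Lemma 4 therefore applies in every round, and all rounds succeed with probability at least

$$
(4r)^{-3}e^{-14K\delta r}\ge\kappa^{-O(1)}.
$$

In the last round $\tau a\le\sigma a<1$, so $\rho=0$ and the final labels have length at most $r$. The final map $\Phi$ is injective, so it is an invertible $r\times r$ matrix.

### A.2 Analysis of Part 2

Assume that Part 1 succeeded, and replace $(U,\Theta)$ by $(U\Phi^{-1},\Phi\Theta)$. From now on we use only that any $r$ rows of $U$, and any $r$ columns of $\Theta$, are linearly independent. Call a label *correct* if it equals the corresponding $u_i$ or $\theta_j$. We know that $|G|\ge ne^{-8K\delta r}$ and that at most a fraction $\eta\delta$ of the labels in $G$ are wrong.

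The *error rate* of a row on a set of columns is the fraction of those columns in which that row of $S$ is nonzero. Error rates of columns are defined likewise. The next two lemmas also hold with rows and columns exchanged.

**Lemma 5.** *Decode row $i$ against a set $J$ with $|J|\ge r/\eta$. Let $\lambda$ be the fraction of $j\in J$ for which the label is wrong or $S_{ij}\ne0$. If $\lambda\le\frac12-\eta$, the row never receives a wrong label. If also $\lambda\le10\delta$, it receives the correct label with probability at least $1-e^{-\Lambda}$.*

*Proof.* The vector $u_i$ satisfies at least half of the equations. Any other vector satisfies at most $r-1+\lambda|J|<|J|/2$ of them. A trial finds $u_i$ with probability at least

$$
\prod_{t=0}^{r-1}\Big(1-\frac{\lambda|J|}{|J|-t}\Big)\ge\Big(1-\frac{\lambda}{1-\eta}\Big)^r\ge e^{-4\lambda r}.
$$

If $\lambda\le10\delta$, all trials fail with probability at most $e^{-\Lambda}$. ∎

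Call a sweep *complete* if it labels every row or column that meets both bounds on $\lambda$. Given the past, a sweep against at least $r/\eta$ labels is complete with probability at least $9/10$.

**The case $\delta\le1/20$.** Assume that the sweep in step 6 is complete. The rows have average error rate at most $\delta$ on $G$. At least half of them have rate at most $2\delta$, and these are labelled correctly. A wrongly labelled row must have rate above $\frac12-2\eta\ge\frac13$, so there are at most $3\delta d$ such rows. Against the labelled rows, every column therefore has

$$
\lambda\le\frac{3\delta d+\delta d}{d/2}=8\delta\le\frac12-\eta .
$$

**The case $\delta>1/20$.** Here $\lambda\le\frac12-\eta$ implies $\lambda\le10\delta$. Also $2^{O(r)}\le\kappa^{O(1)}$.

**Lemma 6.** *Let $J$ be a set of labelled columns, and let $Y\subseteq J$ be those with correct labels. Suppose that $|Y|\ge\varepsilon|J|$ and $|Y|\ge2m$. Sweep the rows against a uniform $m$-subset of $J$. With probability at least $\frac12(\varepsilon/2)^m$, all but at most $\eta d$ of the rows with error rate at most $\frac12-2\eta$ on $Y$ are labelled correctly. In that event, at least $(1-2p-5\eta)d$ rows are labelled correctly.*

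*Proof.* The sample lies in $Y$ with probability at least $(\varepsilon/2)^m$. Given this, it is uniform in $Y$. By Chebyshev's inequality, a row's rate on the sample exceeds its rate on $Y$ by more than $\eta$ with probability at most $1/(4m\eta^2)\le\eta/4$. With probability at least $3/4$, this happens for at most $\eta d$ rows. The sweep is then complete with probability at least $9/10$, which proves the first claim.

By Markov's inequality, at most $pd/(\frac12-2\eta)\le(2p+4\eta)d$ rows have rate above $\frac12-2\eta$ on $Y$. This proves the second claim. ∎

Apply Lemma 6 to the three sweeps of step 6. Let $Y_1,Y_2,Y_3$ be the successive sets of correctly labelled rows, columns and rows. When the first two sweeps succeed,

$$
|Y_1|\ge(1-2p-5\eta)d\ge\varepsilon d,\qquad |Y_2|\ge(1-2q-5\eta)n\ge\varepsilon n.
$$

So the lemma applies each time, and all three sweeps succeed with probability at least $\kappa^{-O(1)}$. By B3, one of the following holds.

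- $q\le\frac14-\varepsilon$. Then $|Y_2|\ge n/2$, so every row has rate at most $2q\le\frac12-2\eta$ on $Y_2$.
- $p\le\frac14-\varepsilon$. Then $|Y_1|\ge d/2$, so every column has rate at most $2p\le\frac12-2\eta$ on $Y_1$. Hence $|Y_2|\ge(1-\eta)n$, and every row has rate at most $q/(1-\eta)\le\frac12-2\eta$ on $Y_2$.

Either way, $|Y_3|\ge(1-\eta)d$. Against the labelled rows, every column then has $\lambda\le(p+\eta)/(1-\eta)\le\frac12-\eta$.

**Step 7.** In both cases, every column meets both bounds of Lemma 5 after step 6. A complete column sweep labels all columns correctly. Every row then has $\lambda\le q$, so a complete row sweep labels all rows correctly. Thus a run returns $L$, and accepts, with probability at least $\kappa^{-O(1)}$.

### A.3 Accepted outputs are correct

**Lemma 7.** *Let $\hat L=\hat U\hat\Theta$ with $\hat U\in\mathbb R^{d\times r}$ and $\hat\Theta\in\mathbb R^{r\times n}$. If $M-\hat L$ satisfies B2, then $\hat L=L$.*

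*Proof.* The matrices $L$ and $\hat L$ differ in at most $2pd$ entries per column and $2qn$ entries per row. In a given column, they agree on a uniform set of $r$ rows with probability at least

$$
\big(1-2p/(1-\eta)\big)^r\ge e^{-3\delta r/\varepsilon}.
$$

So there are a set $I$ of $r$ rows and a set $J$ of at least $ne^{-3\delta r/\varepsilon}\ge r/\eta$ columns with $\hat L_{I,J}=L_{I,J}$. This block has rank $r$. After a change of basis we may assume $\hat U_I=U_I$, and then $\hat\Theta_J=\Theta_J$.

Call row $i$ *matched* if $\hat u_i=u_i$, and column $j$ *matched* if $\hat\theta_j=\theta_j$. A row in which $L$ and $\hat L$ agree at $r$ matched columns is matched. The same holds with rows and columns exchanged.

The columns of $J$ contain at least $(1-2p)d|J|$ agreements. An unmatched row accounts for fewer than $r\le\eta|J|$ of them. Hence at least $(1-2p-\eta)d\ge r/\eta$ rows are matched. The same count on these rows shows that at least $(1-2q-\eta)n$ columns are matched.

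If $p\le\frac14-\varepsilon$, every column has at least $(1-4p-\eta)d\ge r$ agreements in matched rows. So all columns are matched. Every row has at least $(1-2q)n\ge r$ agreements, so all rows are matched too. The case $q\le\frac14-\varepsilon$ is symmetric. ∎

By Lemma 1 and the bound on $|\mathcal A|$, Part 1 costs $n\kappa^{O(1)}$ operations. The sweeps and the final check cost $dn\Lambda\kappa^{O(1)}$. This proves Proposition 2.

### A.4 From one run to the theorem

Transpose if necessary so that $n\ge d$. Put

$$
\nu=\frac{\varepsilon}{2r},\qquad C_0=C_0(\varepsilon/2),\qquad m_0=\lceil C_0r+\Lambda/\nu^2\rceil .
$$

Draw three uniform sets:

- a set $I_0$ of $\min\{d,m_0\}$ rows;
- a set $J_0$ of $\min\{n,\,m_0+\lceil\kappa^{2C_0}\rceil\}$ columns;
- a set $J_1$ of $\min\{n,m_0\}$ columns.

Hoeffding's inequality [17] says that the mean of $t$ draws without replacement from a population in $[0,1]$ exceeds the population mean by $\nu$ with probability at most $e^{-2t\nu^2}$. A sample equal to the whole population has no deviation. So, except with probability at most $(n+2d)e^{-2\Lambda}\le\xi/5$, every column has error rate at most $p+\nu$ on $I_0$, and every row has error rate at most $q+\nu$ on each of $J_0$ and $J_1$. Assume this.

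The block $M_{I_0,J_0}$ satisfies B1–B3 with parameters $(p+\nu,\,q+\nu,\,\varepsilon/2)$. We use these parameters in all the remaining steps. The corresponding value of $\delta$ lies in $[\delta,2\delta]$, so the corresponding value of $\kappa$ is at most $\kappa^2$. If $C\ge2C_0$, then B4 gives the size hypotheses of Proposition 2 for the block.

Run Algorithm 1 on the block up to $\lceil\Lambda\kappa^{C_1}\rceil$ times. For a large enough constant $C_1$, some run accepts except with probability at most $e^{-\Lambda}\le\xi/10$. Its output is a factorization of the rank-$r$ matrix $L_{I_0,J_0}$. Its row labels are therefore the rows of $U_{I_0}Q$ for some invertible $Q$. This stage costs $\kappa^{O(1)}\Lambda^{O(1)}$ operations.

Finally, decode all $n$ columns of $M$ against $I_0$, and then all $d$ rows against $J_1$. By Lemma 5, the resulting labels are $Q^{-1}\Theta$ and $UQ$, except with probability at most $(d+n)e^{-\Lambda}=\xi/10$. Each decoding makes at most $\lceil\Lambda e^{80\delta r}\rceil$ trials, and each trial costs $O(r^3+rm_0)=O(r^3\Lambda)$ operations.

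The total failure probability is less than $\xi$, and the total number of operations is

$$
\kappa^{O(1)}\Lambda^{O(1)}+O\big((d+n)\,r^3e^{80\delta r}\Lambda^2\big).
$$

Taking $C$ large enough proves Theorem 1. ∎
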